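# Function-Value Modified BFGS Methods Converge Linearly on Coercive Convex Quartics but Can Be Sublinear in Every Higher Degree

Claude

*Autonomous unpublished manuscript*

**Abstract** The modified BFGS methods of Zhang–Deng–Chen, Wei–Li–Qi and Xiao–Ye use function values to correct the gradient difference along the step. We analyse them with the weak Wolfe–Powell rule on convex $C^q$ functions of finite type $q$ with a bounded level set, such as coercive convex polynomials of degree $q$. The Hessian at the minimizer may be singular. For $q=4$ the convergence is R-linear. For $q>4$ the error after $N$ iterations is $O((\ln N/N)^{\nu})$, where
$$\nu=\frac{q(5q-8)}{2(q-1)(q-4)}>\frac52 .$$
For even $q\ge6$ and Wolfe constants $\delta\le0.4$, $\sigma\ge0.6$, this exponent is attained on a polynomial in three variables, for a suitable initial matrix and in the worst case over starting points and admissible steps. If the correction is made along the gradient difference instead, the convergence is R-linear for every $q$.

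**Key words** unconstrained optimization, modified BFGS method, singular minimizer, global convergence rate

## 1 Introduction

We study line search methods for
$$\min\{f(x)\mid x\in R^n\},\tag{1.1}$$
where $f$ is smooth and convex. Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and $\mu_k=s_k^Ty_k$. The BFGS formula uses gradients only. The function values supply one more number, the defect of the trapezoidal rule:
$$\theta_k=2(f_k-f_{k+1})+(g_k+g_{k+1})^Ts_k,\qquad \eta_k=\theta_k/\mu_k .\tag{1.2}$$
Zhang, Deng and Chen [1] and Wei, Li and Qi [2] add a multiple of $\theta_ks_k/\|s_k\|^2$ to $y_k$. Xiao and Ye [3] use the corrected vector in the numerator of the update and leave the denominator $\mu_k$ unchanged. All these formulas have the form
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\tau(\eta_k)\frac{y_k^*(y_k^*)^T}{\mu_k},\qquad y_k^*=y_k+\chi(\eta_k)\frac{\mu_k s_k}{\|s_k\|^2}.\tag{1.3}$$
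We allow any continuous functions $\chi>-1$ and $\tau>0$ on $(-1,1)$ with $|\chi(\eta)|\le C|\eta|$. Table 1 lists the main cases. The third row includes the safeguard of [4], with $0<\omega\le1/2$. The last row is the Xiao–Ye formula with $y_k^*=(1+\eta_k)y_k$, which leaves $s_k^Ty_k^*$ unchanged. Corrections along $y_k$ go back to [4,5].

**Table 1** Special cases of (1.3)

| Method | $\chi(\eta)$ | $\tau(\eta)$ |
|---|---|---|
| XY [3] | $\eta$ | $1$ |
| WLQ [2] | $\eta$ | $1/(1+\chi)$ |
| ZDC [1] | $\max\{3\eta,\omega-1\}$ | $1/(1+\chi)$ |
| BFGS | $0$ | $1$ |
| XY along $y_k$ | $0$ | $(1+\eta)^2$ |

The step sizes obey the weak Wolfe–Powell (WWP) rule
$$f_{k+1}\le f_k+\delta g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\sigma g_k^Ts_k,\qquad 0<\delta<\sigma<1 .\tag{1.4}$$

**Algorithm 1**

Step 0 Take $x_0\in R^n$ and a symmetric matrix $B_0\succ0$. Put $k=0$.

Step 1 Terminate if $g_k=0$. Otherwise put $d_k=-B_k^{-1}g_k$.

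Step 2 Take any $\alpha_k>0$ for which $x_{k+1}=x_k+\alpha_kd_k$ satisfies (1.4).

Step 3 Form $B_{k+1}$ from (1.3), increase $k$ by one and return to Step 1.

These modifications were designed to outperform BFGS. For uniformly convex $f$ the known theorems [2,3,6] resemble those for BFGS [7], so they do not separate the methods. Yuan and Wei [8] prove convergence on general convex functions after replacing $\theta_k$ by $\max\{\theta_k,0\}$.

For BFGS itself, Ding, Jin, Yang and Zhou [9] obtain the rate $O(1/N)$ on smooth convex functions with a bounded level set. Linear rates are known under the Polyak–Łojasiewicz condition [9], under a self-concordance condition [10], and for a power of the norm of an affine map with a special $B_0$ [11]. These results do not give the rate of the corrected methods at a singular minimizer.

We determine that rate for convex functions of finite type $q$ with a bounded level set. It is linear for $q=4$ and at worst $(\ln N/N)^\nu$ for $q>4$ (Theorem 2.1). For XY, WLQ and ZDC, with even $q\ge6$, $\delta\le0.4$ and $\sigma\ge0.6$, the worst-case exponent is exactly $\nu$, and there are individual runs that converge sublinearly (Theorem 3.1). This range contains the values $\delta=0.1$, $\sigma=0.9$ used in [3].

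The same proof gives a linear rate for every $q$ when $\chi\equiv0$. Hence, to reach accuracy $\varepsilon$ on one fixed convex polynomial, the corrected methods can need a power of $1/\varepsilon$ iterations, while BFGS always needs $O(\ln(1/\varepsilon))$. Correcting along $y_k$ removes this loss.

Section 2 proves the upper bounds. Section 3 constructs the slow runs and compares the methods.

## 2 Global convergence analysis

**Assumption 2.1** The function $f$ is convex and of class $C^q$ on $R^n$, where $q\ge4$ is an integer. The point $x_0$ lies in a bounded level set $\Omega=\{x\mid f(x)\le\bar f\}$.

**Assumption 2.2** The function $f$ has type at most $q$ on $\Omega$. That is,
$$P(x,v):=\sum_{j=2}^q\big|\nabla^jf(x)[v,\dots,v]\big|>0\qquad\text{for all }x\in\Omega,\ v\ne0 .$$If $\Omega$ is bounded, $f$ cannot be affine on a whole line meeting $\Omega$. Assumption 2.2 is therefore automatic for polynomials of degree at most $q$. By compactness it also holds, for some $q$, when $f$ is real analytic.

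The positive constants $c,C$ may depend on $f,q,\Omega,B_0,\delta,\sigma,\chi,\tau$. They do not depend on the iteration number, on $x_0\in\Omega$ or on the step sizes. We write $a\asymp b$ when $cb\le a\le Cb$. We assume that the algorithm has not terminated, since otherwise there is nothing to prove. Put
$$D(z,x)=f(z)-f(x)-\nabla f(x)^T(z-x),\qquad J(x,z)=f(x)+f(z)-2f\big(\tfrac{x+z}2\big).$$
The first lemma is a standard property of finite type (compare [12]).

**Lemma 2.1** Let $x,z\in\Omega$ and $\phi(t)=f(x+t(z-x))$. Then
$$J(x,z)\asymp D(z,x)\asymp\max_{[0,1]}\phi''\asymp P(x,z-x)\ge c\|z-x\|^q .\tag{2.1}$$

**Proof** The last inequality follows from compactness. We have
$$J=\int_0^1\min(t,1-t)\phi''\,dt\le\int_0^1(1-t)\phi''\,dt=D(z,x)\le\max\phi''.$$
By Taylor's formula, $\phi''$ is a polynomial of degree at most $q-2$ whose coefficients have total size $\asymp P(x,z-x)$, plus a remainder that is uniformly $o(\|z-x\|^q)$. All norms on these polynomials are equivalent, and $\phi''\ge0$. This proves (2.1) when $\|z-x\|$ is small. On the remaining compact set of pairs, all the quantities are continuous and positive. ∎

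In particular, the minimizer $x^*$ is unique, and $E_k:=f_k-f(x^*)\ge c\|x_k-x^*\|^q$. Set
$$\Delta_k=f_k-f_{k+1},\qquad\gamma_k=g_k^TB_k^{-1}g_k,\qquad w_k=\sqrt{\tau(\eta_k)/\mu_k}\;y_k^* .$$
Then (1.3) reads
$$B_{k+1}=B_k-g_kg_k^T/\gamma_k+w_kw_k^T .\tag{2.2}$$
The next lemma is Powell's trace and determinant argument [7].

**Lemma 2.2** The matrices $B_k$ are positive definite, $\Delta_k\ge\delta\alpha_k\gamma_k$ and $\mu_k\le C\Delta_k$. For $N\ge1$,
$$\sum_{k<N}\frac{\|g_k\|^2}{\gamma_k}\le CN,\qquad\sum_{k<N}\ln(1+\alpha_k)\ge cN .\tag{2.3}$$

**Proof** We have $\mu_k+\theta_k=2D(x_k,x_{k+1})$ and $\mu_k-\theta_k=2D(x_{k+1},x_k)$. By Lemma 2.1, $|\eta_k|\le1-c$, so $\tau(\eta_k)\asymp1$ and $1+\chi(\eta_k)\asymp1$. Also
$$\mu_k\le CD(x_{k+1},x_k)\le-Cg_k^Ts_k,\qquad -g_k^Ts_k=\alpha_k\gamma_k\le\Delta_k/\delta .$$

If $B_k\succ0$, then $B_{k+1}\succeq0$. Since $\mu_k\ge(1-\sigma)\alpha_k\gamma_k$,
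$$\frac{\det B_{k+1}}{\det B_k}=\frac{(w_k^Ts_k)^2}{\alpha_k^2\gamma_k}\ge\frac c{\alpha_k},$$
so $B_{k+1}\succ0$.

The Hessian is bounded and positive semidefinite on $\Omega$. Hence $\|y_k\|^2\le C\mu_k$ and $\mu_k\le C\|s_k\|^2$, which give $\|w_k\|\le C$. Taking traces in (2.2) proves the first part of (2.3) and shows that $\det B_N\le(CN)^n$. Therefore $\prod_{k<N}\alpha_k\ge c^N$. Jensen's inequality for $t\mapsto\ln(1+e^t)$ gives the second part. ∎

The following estimate isolates the effect of the correction.

**Lemma 2.3** For $z\in\Omega$ and $J=J(x_{k+1},z)$,
$$\big(w_k^T(z-x_{k+1})\big)^2\le C\big(\Delta_k+J+\Delta_k^{1/2}J^{2/q}\big).\tag{2.4}$$
If $\chi\equiv0$, the last term can be omitted.

**Proof** Let $x(t)=x_k+ts_k$ and $\phi(t)=f(x(t))$. By the Cauchy–Schwarz inequality and Lemma 2.1,
$$\Big|\frac d{dt}D(z,x(t))\Big|=\big|s_k^T\nabla^2f(x(t))(z-x(t))\big|\le C\sqrt{\mu_kD(z,x(t))}.$$
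Thus $|\sqrt{D(z,x_k)}-\sqrt{D(z,x_{k+1})}|\le C\sqrt{\mu_k}$. The identity
$$y_k^T(z-x_{k+1})=D(z,x_k)-D(z,x_{k+1})-D(x_{k+1},x_k)$$
now gives $(y_k^T(z-x_{k+1}))^2/\mu_k\le C(\mu_k+J)$. This settles the case $\chi\equiv0$.

For the correction we use Glaeser's argument [13]. Let $\psi\ge0$ be the second derivative of $f$ with respect to arc length on the search line. Let $L>0$ bound $|\psi'|$ and $|\psi''|$ within distance one of $\Omega$. Taylor's formula with increment $-\psi'/L$ shows that $(\psi')^2\le2L\psi$ on the segment. Hence
$$|\theta_k|=\Big|\int_0^1t(1-t)\phi'''\,dt\Big|\le C\|s_k\|^2\sqrt{\mu_k}.$$
Since also $|\theta_k|\le\mu_k$,
$$\frac{\|y_k^*-y_k\|^2}{\mu_k}\le\frac{C\theta_k^2}{\mu_k\|s_k\|^2}\le C\sqrt{\mu_k}.$$
Finally, $\|z-x_{k+1}\|^2\le CJ^{2/q}$ and $\mu_k\le C\Delta_k$. ∎

At a singular minimizer, $B_k$ may be far too large in several directions, each on a different scale. The trace does not detect this. We therefore test $B_k$ at $m=n+1$ points of the current level set simultaneously.

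Fix $K\ge1$ and $0\le T\le1$. On $\Omega_k=\{z\mid f(z)\le f_k\}$ define the nonnegative concave function
$$h_k(z)=K(f_k-f(z)+T).$$
For $Z=(z_1,\dots,z_m)\in\Omega_k^m$, let
$$\Gamma_k(Z)=\big[(z_i-x_k)^TB_k(z_j-x_k)\big]_{i,j}+\operatorname{diag}\big(h_k(z_j)\big).$$
For an $m\times m$ matrix $\Gamma\succ0$, let $\Gamma_{[j]}$ be its leading $j\times j$ block. Let $\pi_j=\det\Gamma_{[j]}/\det\Gamma_{[j-1]}$ be its $j$th pivot. Define
$$\varphi(\Gamma)=\sum_{j=1}^m3^{m-j}\ln\frac{\pi_j^3}{\Gamma_{jj}^2}=\ln\det\Gamma+2\sum_{j=1}^m3^{m-j}\ln\frac{\det\Gamma_{[j]}}{\Gamma_{jj}} .\tag{2.5}$$
Each quotient in the last sum is the determinant of a Schur complement, so it is monotone in $\Gamma$. With $W=\sum_j3^{m-j}$, it follows that for $t>0$ and $R\succeq0$,
$$\varphi(t\Gamma)=\varphi(\Gamma)+W\ln t,\qquad\varphi(\Gamma+R)\ge\varphi(\Gamma)+\ln\big(1+\operatorname{Tr}(\Gamma^{-1}R)\big).\tag{2.6}$$

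Our potential is
$$\Phi_k=\max\{\varphi(\Gamma_k(Z))\mid Z\in\Omega_k^m,\ \Gamma_k(Z)\succ0\}.$$
The tuple $(x^*,\dots,x^*)$ is admissible. Since $\pi_j\le\Gamma_{jj}$, we have $\varphi\le\sum_j3^{m-j}\ln\pi_j$. This tends to $-\infty$ when a bounded matrix approaches a singular one, so the maximum is attained. The same two observations give
$$\Phi_0\le W\ln(CK),\qquad\Phi_N\ge W\ln\big(K(E_N+T)\big).\tag{2.7}$$

Testing $B_k$ at the single point $x^*$ is the reference energy used by Xie [14]. The exchange argument in the next proof is modelled on lattice basis reduction [15].

**Lemma 2.4** Let $Z$ attain $\Phi_k$, and put $\Gamma=\Gamma_k(Z)$. Then
$$K\operatorname{diag}\big(J(x_k,z_j)+T\big)\preceq C\,\Gamma,\tag{2.8}$$
and there is an index $i$ with $h_k(z_i)>0$ such that
$$(\Gamma^{-1})_{ii}\ge\frac1{m\,h_k(z_i)},\qquad\Gamma_{ii}\le C\,h_k(z_i).\tag{2.9}$$
Here $C$ depends only on $n$.

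**Proof** Drop the index $k$. Put $U(z)=(z-x)^TB(z-x)+h(z)$ and $U_j=U(z_j)=\Gamma_{jj}$. Write
$$\hat\Gamma=\big[\Gamma_{ij}/(U_iU_j)^{1/3}\big]$$
as the Gram matrix of vectors $v_1,\dots,v_m$. Its pivots are $\hat\pi_j=\pi_j/U_j^{2/3}$. By (2.5), $\varphi(\Gamma)$ is a combination of the numbers $\ln\det\hat\Gamma_{[j]}$ with positive coefficients. No reordering of the $v_j$ can increase this combination. Exchanging neighbours shows that
$$\hat\pi_1\ge\dots\ge\hat\pi_m=:F .$$

For $i\le p<l$, let $a(i,p,l)$ be the coefficient of $v_i$ in the orthogonal projection of $v_l$ on the span of $v_1,\dots,v_p$. Exchanging $v_i$ and $v_l$ multiplies $\det\hat\Gamma_{[p]}$ by at least $a(i,p,l)^2$ for $i\le p<l$, and leaves the other leading minors unchanged. Hence $|a(i,p,l)|\le1$ for at least one such $p$. The Gram–Schmidt process gives
$$a(i,p,l)=a(i,p-1,l)-a(p,p,l)\,a(i,p-1,p),\qquad i<p<l .$$
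Induction on $l-i$ now bounds all these coefficients by a constant depending only on $n$.

We have $\hat\Gamma^{-1}=L^T\operatorname{diag}(1/\hat\pi_j)L$, where $L$ is unit lower triangular with $L_{li}=-a(i,l-1,l)$. Therefore
$$\Gamma\succeq cF\operatorname{diag}(U_j^{2/3}).\tag{2.10}$$

If $z_m$ is replaced by any $z\in\Omega_k$, the last pivot of the new matrix is at least $h(z)$. Maximality therefore gives
$$h(z)\le F\,U(z)^{2/3}\qquad(z\in\Omega_k).\tag{2.11}$$
Apply this to $z'=(x+z_j)/2$, for which $U(z')\le U_j+h(z')$. If $h(z')\le U_j$, then $h(z')\le2FU_j^{2/3}$. Otherwise $h(z')\le4F^3\le4FU_j^{2/3}$, because $F\le\hat\pi_j\le U_j^{1/3}$. Since $K(J(x,z_j)+T)\le2h(z')$, inequality (2.8) follows from (2.10).

As $m>n$, there is $\xi\ne0$ with $\sum_j\xi_j(z_j-x)=0$. Then $0<\xi^T\Gamma\xi=\sum_j\xi_j^2h(z_j)$. Let $i$ index the largest term. We obtain
$$(\Gamma^{-1})_{ii}\ge\frac{\xi_i^2}{\xi^T\Gamma\xi}\ge\frac1{m\,h(z_i)}.$$
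Together with (2.10), this gives $FU_i^{2/3}\le Ch(z_i)$.

Finally, put $t=h(z_i)/U_i\le1$ and $z=x+t(z_i-x)$. By concavity,
$$h(z)\ge th(z_i)=t^2U_i\ge(z-x)^TB(z-x).$$
Thus $U(z)\le2h(z)$, and (2.11) yields $F^3\ge h(z_i)^2/(4U_i)$. Combining the two bounds on $F$ gives $U_i\le Ch(z_i)$. ∎

We distinguish two cases.

- In case I, $q=4$ or $\chi\equiv0$. We take $T=0$ and put $\rho=K^{-1}$.
- In case II, $q>4$. We take $T>0$ and put $\rho=K^{-1}+K^{-2}T^{4/q-1}$.

**Lemma 2.5** There are constants $c_0,c,C>0$, independent of $K$ and $T$, such that $\rho\le c_0$ implies
$$\Phi_k-\Phi_{k+1}\ge\frac c{\sqrt K}\Big(\ln(1+\alpha_k)-\frac T{\gamma_k\sqrt K}\Big)-C\rho .\tag{2.12}$$

**Proof** Let $Z$ attain $\Phi_{k+1}$, and put $\Gamma=\Gamma_{k+1}(Z)$. Define
$$r_j=g_k^T(x_k-z_j),\qquad b_j=w_k^T(z_j-x_{k+1}),\qquad J_j=J(x_{k+1},z_j).$$
The matrix $B_k-g_kg_k^T/\gamma_k$ annihilates $s_k$. Hence (2.2) gives the exact identity
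$$\Gamma_k(Z)=\Gamma-bb^T+rr^T/\gamma_k+K\Delta_kI .$$

If $c_0$ is small, then $K$ is large. Lemma 2.3 and the arithmetic–geometric mean inequality then give
$$mb_j^2\le\tfrac12K\Delta_k+CJ_j+CK^{-1}J_j^{4/q}\le\tfrac12K\Delta_k+C\rho K(J_j+T).$$
The term with $J_j^{4/q}$ is absent if $\chi\equiv0$. In case II we used $J_j^{4/q}\le(J_j+T)T^{4/q-1}$.

Now use $bb^T\preceq m\operatorname{diag}(b_j^2)$ and (2.8). This gives
$$\Gamma_k(Z)\succeq(1-C\rho)(\Gamma+R),\qquad R=rr^T/\gamma_k+\tfrac12K\Delta_kI .$$
By (2.6), for small $c_0$,
$$\Phi_k-\Phi_{k+1}\ge\ln(1+G)-C\rho,\qquad G=\operatorname{Tr}(\Gamma^{-1}R).$$

Take $i$ from (2.9) and put $H=f_{k+1}-f(z_i)\ge0$. Convexity gives $r_i\ge H$, so
$$G\ge\frac{r_i^2}{\gamma_k\Gamma_{ii}}+\frac{K\Delta_k}2(\Gamma^{-1})_{ii}\ge\frac{cH^2}{\gamma_kK(H+T)}+\frac{c\,\alpha_k\gamma_k}{H+T}.$$
Let $a=c'/\sqrt K\le1$, where $c'$ is a sufficiently small constant.

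If $H\ge T$, the arithmetic–geometric mean inequality gives $G\ge a\sqrt{\alpha_k}$. Then
$$\ln(1+G)\ge a\ln(1+\sqrt{\alpha_k})\ge\tfrac a2\ln(1+\alpha_k).$$

If $H<T$, then $G\ge a\alpha_k/X$, where $X=T/(\gamma_k\sqrt K)$. Since $1+\alpha_k\le(1+\alpha_k/X)(1+X)$,
$$\ln(1+G)\ge\tfrac a2\ln(1+\alpha_k/X)\ge\tfrac a2\big(\ln(1+\alpha_k)-X\big).$$
Both cases give (2.12). ∎

**Theorem 2.1** Let Assumptions 2.1 and 2.2 hold, and let $\{x_k\}$ be any run of Algorithm 1.

(i) If $q=4$ or $\chi\equiv0$, then $E_N\le Ce^{-cN}$.

(ii) If $q>4$, then for $N\ge2$,
$$E_N\le C\Big(\frac{\ln N}N\Big)^{\nu},\qquad\nu=\frac{q(5q-8)}{2(q-1)(q-4)} .$$

In both cases $\|x_N-x^*\|\le CE_N^{1/q}$.

**Proof** Sum (2.12) and use (2.3) and (2.7). With $S_N=\sum_{k<N}1/\gamma_k$, this gives
$$\frac{cN}{\sqrt K}-C\rho N-\frac{CT}KS_N\le W\ln\frac C{E_N+T}.\tag{2.13}$$
In case I, take $K$ to be a large constant. This proves (i).

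In case II, take
$$K=\Big(\frac N{A\ln N}\Big)^2,\qquad T=\big(AK^{-3/2}\big)^{q/(q-4)},$$
where $A\ge1$ is fixed and $N$ is large. Then $\rho\le2/(A\sqrt K)$ and $\ln(1/T)\le C\ln N$. So (2.13) implies
$$CTS_N/K\ge(cA-C)\ln N,$$
with constants independent of $A$. Choosing $A$ large, we obtain
$$S_N\ge cK/T\ge c\,(N/\ln N)^{(5q-8)/(q-4)} .\tag{2.14}$$

For $k<N$ we have $\|g_k\|\ge E_k/\|x_k-x^*\|\ge cE_N^{1-1/q}$. Hence (2.3) gives $E_N^{2-2/q}S_N\le CN$. This yields the preliminary estimate $E_N\le C(\ln N/N)^{2q/(q-4)}$, and in particular
$$\sum_k\sqrt{E_k}\le C .\tag{2.15}$$
It remains to remove the factor $N$ from $E_N^{2-2/q}S_N\le CN$.

Let $0\ne v\in\Omega_N-x^*$ and $k<N$. Choose $\Lambda\ge1$ with $f(x^*+\Lambda v)=f_k$. By Lemma 2.1,
$$E_k\le CP(x^*,\Lambda v)\le C\Lambda^qP(x^*,v)\le C\Lambda^qE_N .$$
Apply (2.4) to $z=x^*+\Lambda v$ and to $z=x^*$. In both cases $J\le2E_k$, and also $\Delta_k\le E_k$. It follows that
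$$(w_k^Tv)^2\le C\Lambda^{-2}E_k^{1/2+2/q}\le CE_N^{2/q}\sqrt{E_k}.$$
Moreover $v^TB_0v\le CE_N^{2/q}$. Summing (2.2) and using (2.15), we find
$$\sum_{k<N}(g_k^Tv)^2/\gamma_k\le CE_N^{2/q}.\tag{2.16}$$

Choose $v_1,\dots,v_n\in\Omega_N-x^*$ with the largest absolute determinant. By Cramer's rule, every vector in $\Omega_N-x^*$ is a combination of them with coefficients in $[-1,1]$. The vector $v=(E_N/E_k)(x_k-x^*)$ belongs to this set and satisfies $g_k^Tv\ge E_N$. Thus $\sum_i(g_k^Tv_i)^2\ge E_N^2/n$.

Adding (2.16) for $v_1,\dots,v_n$ gives $E_N^{2-2/q}S_N\le C$. With (2.14), this proves (ii). ∎

Since $\nu>5/2$, every method of the form (1.3) has error $O(N^{-5/2})$ on every real-analytic convex function with a bounded level set.

## 3 Worst-case results

In this section the method is XY, WLQ or ZDC, the constants satisfy $\delta\le0.4$ and $\sigma\ge0.6$, and
$$f(\xi)=\frac{\xi_1^4}4+\frac{\xi_2^q+\xi_3^q}q,\qquad q\ge6\text{ even}.\tag{3.1}$$
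We construct a two-step cycle in which $\xi_1$ oscillates, $\xi_2$ moves slowly and $\xi_3$ hardly moves. The first step is almost parallel to the $\xi_1$-axis. The correction turns its small slope into an overestimate of the curvature in $\xi_2$.

Fix a small $\epsilon>0$ and a number $\zeta\ge0$. For the moment, replace $\xi_3^q/q$ outside $[-2\zeta,2\zeta]$ by its $C^1$ affine continuation. We shall check that the iterates stay in this interval.

Let $(\bar\xi,B)$ be an iterate and its matrix, with $\bar\xi_1\ne0$ and $\bar\xi_2<0$. Put $\lambda=(|\bar\xi_2|^{q-1}/\epsilon)^{1/3}$. Introduce *normalized coordinates* $\mathbf u=(u_1,u_2,u_3)$ by
$$\xi_1=\pm\lambda u_1,\qquad\xi_2=\bar\xi_2+\lambda u_2/\epsilon,\qquad\xi_3=\text{const}+\lambda^2\ell^T\mathbf u,$$
where
$$\ell=(\ell_1,\ell_2,1),\qquad \lambda(\ell_1,\ell_2)=-(\pm B_{13},B_{23}/\epsilon)/B_{33}.$$
Choose the sign and the constant so that $\bar\xi$ has coordinates $(u,0,0)$ with $u>0$.

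Divide $f$ and the quadratic form $B$ by $\lambda^4$. The matrix becomes block diagonal, with a $2\times2$ block $\tilde B$ and last entry $B_{33}$. With $\varsigma=\lambda/(\epsilon|\bar\xi_2|)$, the gradient becomes
$$\big(u_1^3,\,-(1-\varsigma u_2)^{q-1},\,0\big)+\lambda^{-2}\xi_3^{q-1}\ell .\tag{3.2}$$
The algorithm keeps its form, except that $s/\|s\|^2$ in (1.3) is replaced by
$$Qs/s^TQs,\qquad Q=\operatorname{diag}(1,\epsilon^{-2},0)+\lambda^2\ell\ell^T.\tag{3.3}$$
Let $(a,b)$ be $\det\tilde B$ times the first two components of the normalized search direction. Put
$$e=-a/u^3,\qquad M=\|(\ell_1,\ell_2)\|,\qquad\iota=\zeta^{q-1}/\lambda^2,\qquad\varrho=\iota+\lambda^2M .$$

Call the pair $(\bar\xi,B)$ *ready* if
$$\tfrac54\le u\le\tfrac32,\qquad\tfrac14\le e\le\bar e,\qquad\tilde B\in\mathcal B,\qquad b=\epsilon^2\kappa(u,e)\,a .\tag{3.4}$$
The number $\bar e$ is given in Table 2. The bounded continuous function $\kappa$ and the compact set $\mathcal B$ of positive definite matrices are specified in the next proof. They do not depend on $\epsilon$.

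**Lemma 3.1** There are $\epsilon_0\in(0,1)$ and $C$ with the following property. Suppose that a pair is ready, that $\frac12\le B_{33}\le2$, and that
$$\max\{\epsilon,\ \varsigma,\ \lambda\|\ell\|,\ \iota\|\ell\|\}\le\epsilon_0.\tag{3.5}$$
Then two WWP steps lead to another ready pair. Together they increase $\xi_2$ by between $3\lambda/\epsilon$ and $4\lambda/\epsilon$, change $B_{33}$ by at most $C\varrho^2$, and increase $\lambda M$ by at most $C\lambda\varrho$. Each step changes $\xi_3$ by at most $C\lambda^2(M+\iota)$.

**Proof** The first step takes $u_1$ from $u$ to $1$. The second takes it from $1$ to $-v$, where $v\in[\frac54,\frac32]$ is chosen below. We first compute the limit of these steps as the quantities in (3.5) tend to zero. In this limit the third coordinate decouples and the objective is $u_1^4/4-u_2$.

*The planar recursion.* In the plane, $(a,b)=-\operatorname{adj}(\tilde B)g$. Consider a step taking $u_1$ from $p$ to $p'$. Then
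$$\frac\mu{s_1^2}=p^2+pp'+p'^2,\qquad\eta=\frac{p'^2-p^2}{2(p^2+pp'+p'^2)} .$$
On the steps used here $\chi=\vartheta\eta$, where $\vartheta=1$ for XY and WLQ and $\vartheta=3$ for ZDC. The safeguard is inactive because $\eta\ge-5/38$.

Write $y^*=(\mu/s_1)(k_1,k_2)$ and $r=g_+^Ts/g^Ts$, where $g_+$ is the new gradient. The adjugate is linear on $2\times2$ matrices. Also $\operatorname{adj}(\tilde B-gg^T/\gamma)$ has rank one and maps $g$ to $-(a,b)$. Hence (2.2) gives
$$(a_+,b_+)=r\,(a,b)+\tau\,(p^2+pp'+p'^2)(k_1+k_2p'^3)\,(-k_2,k_1).\tag{3.6}$$

*The first step.* Here $\chi<0$, and $\chi$ is bounded away from zero. By (3.3) and (3.4), $Qs/s^TQs$ tends to $(1,\kappa)/s_1$. Put $\kappa=t(1+\chi)/\chi$, with $t$ to be chosen. Then $(k_1,k_2)=(1+\chi)(1,t)$ and $r=u^{-3}$. By (3.6),
$$(a_1,b_1)=(-e,0)+\beta(1+t)(-t,1),\qquad\beta=\tau(1+\chi)^2(u^2+u+1).$$
Explicitly, $\beta=(u^2+2u+3)/2$ for WLQ. For XY it is this number times $1+\eta\ge33/38$. For ZDC it is $3-(u-1)^2/2$.

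Let $t<2/3$ be the positive root of $\beta(1+t)(\frac23-t)=e$. This defines $\kappa(u,e)$ on the rectangle in (3.4), and we extend it to a bounded continuous function on $R^2$. We obtain
$$(a_1,b_1)=b_1(-\tfrac23,1),\qquad b_1=\beta(1+t)\le7 .$$
The resulting lower bounds on $t$ and $b_1$ are listed in Table 2.

*The second step.* Now $s=(1+v)(-1,\frac32)$, and $Qs/s^TQs$ tends to $(0,1/s_2)$. Let $\chi'>0$ and $\tau'$ be the parameters of this step. Then $(k_1,k_2)=(1,-\frac23\chi')$ and $r=-\frac35(\frac23v^3-1)$. Put
$$V(v)=\tau'(v^2-v+1)(1+\tfrac23\chi'v^3).$$
Formula (3.6) gives
$$b_2=V(v)-\tfrac35(\tfrac23v^3-1)b_1,\qquad a_2=-\tfrac23b_2+\tfrac23(1+\chi')V(v).$$

At $v=\frac54$ we have $V\ge v^2-v+1$, so $b_2\ge\frac{21}{16}-\frac{29}{160}\cdot7>0$. At $v=\frac32$ we have $b_2=V(\frac32)-\frac34b_1<0$, by Table 2.

If $b_2=0$, the new value of $e$, after reflecting $u_1$, is
$$e_+=\frac{a_2}{v^3}=\frac23(1+\chi')\tau'\Big(\frac{v^2-v+1}{v^3}+\frac{\vartheta(v^2-1)}3\Big).$$
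The factor $(1+\chi')\tau'$ equals $1$ for WLQ and ZDC, and lies in $[1,\frac{19}{14}]$ for XY. The last factor exceeds $1/2$ and is convex in $v$. So $e_+>1/3$, and evaluation at the endpoints gives the upper bounds in Table 2. In each case $e_+<\bar e$.

**Table 2** Bounds for the limiting cycle

| Method | $\bar e$ | $\beta\in$ | $t\ge$ | $\frac34b_1\ge$ | $V(\frac32)\le$ | $e_+\le$ |
|---|---|---|---|---|---|---|
| XY | 0.9 | [3, 4.2] | 0.45 | 3.26 | 3.16 | 0.85 |
| WLQ | 0.9 | [3, 4.2] | 0.45 | 3.26 | 2.33 | 0.63 |
| ZDC | 1.2 | [2.875, 3] | 0.35 | 2.91 | 2.89 | 1.18 |

The matrix after the second step is positive definite. It is a continuous function of $(b_1,v)$, which ranges over a compact rectangle. Let $\mathcal B$ contain a neighbourhood of all these matrices, after reflection.

To start the construction we enlarge $\mathcal B$ further. Take $u=\frac54$ and $e=\frac12$, and let $d=(a,b)$ be given by (3.4). Put $g=(u^3,-1)$ and $g^\perp=(1,u^3)$. Include in $\mathcal B$ the matrices with adjugate
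$$dd^T/|g^Td|+g^\perp(g^\perp)^T$$
for all small $\epsilon\ge0$. These give ready pairs with $M=0$.

*The WWP conditions.* For the first step, $r\le0.512$, and the ratio of the decrease to $-g^Ts$ is
$$\tfrac14(1+u^{-1}+u^{-2}+u^{-3})>0.6 .$$
For the second step, $r<0$, and this ratio is
$$\tfrac35-\tfrac1{10}(v-1)(v^2+1)\ge0.4375 .$$
Thus (1.4) holds strictly for both steps.

*The actual steps.* The data above range over compact sets, and all denominators stay away from zero. By (3.2) and (3.3), the actual steps and matrices therefore converge to the limiting ones, uniformly in the ready pair and in $v$. Up to a reflection and a translation, the change to the new normalized coordinates tends to the identity.

For the new pair, $b-\epsilon^2\kappa(u,e)a$ is a continuous function of $v$ and is uniformly close to $b_2$. If $\epsilon_0$ is small, it has a zero, which stays away from the endpoints of $[\frac54,\frac32]$. Choose this $v$. The strict inequalities above show that the new pair is ready and that both steps satisfy (1.4). The total increase of $u_2$ is close to $\frac32(1+v)$, so it lies in $[3,4]$.

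*The third coordinate.* Work in the old normalized coordinates. The third components of the gradients are $O(\iota)$. In the first step $s_3=O(\iota)$, because the matrix is block diagonal. Since $(Qs)_3=\lambda^2\ell^Ts$, the third component of $w$ is $O(\varrho)$. By (2.2), the off-diagonal block becomes $O(\varrho)$ and the last entry changes by $O(\varrho^2)$.

In the second step it follows that $s_3=O(\varrho)$, and the same bounds hold for $w$ and for the matrix. The block is therefore removed by changing $(\ell_1,\ell_2)$ by $O(\varrho)$. Since $\lambda M=\|(B_{13},B_{23}/\epsilon)\|/B_{33}$, this changes $\lambda M$ by $O(\lambda\varrho)$. Finally, each step changes $\xi_3$ by $\lambda^2\ell^Ts=O(\lambda^2(M+\iota))$. ∎

**Theorem 3.1** Let the method be XY, WLQ or ZDC, let $\delta\le0.4$ and $\sigma\ge0.6$, and let $f$ be the polynomial (3.1). There are $B_0\succ0$, numbers $\bar\xi_1,\bar\xi_2$ and $c>0$ with the following properties.

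(i) Some infinite run of Algorithm 1 from $(\bar\xi_1,\bar\xi_2,0)$ satisfies $E_k\asymp k^{-3q/(q-4)}$ for $k\ge1$.

(ii) For every large $N$, there are $\zeta\in(0,1)$ and a run from $(\bar\xi_1,\bar\xi_2,\zeta)$ with $E_N\ge cN^{-\nu}$.

**Proof** Fix a small $\epsilon\le\epsilon_0$. Start from a ready pair with $M=0$ and $B_{33}=1$. Its readiness does not depend on $\zeta$. Let a subscript $j$ denote values after $j$ applications of Lemma 3.1.

Each application decreases $|\xi_2|$ by an amount $\asymp|\xi_2|^{(q-1)/3}$. For small $|\bar\xi_2|$, it therefore increases $|\xi_2|^{-(q-4)/3}$ by an amount $\asymp1$. With $j_0=|\bar\xi_2|^{-(q-4)/3}$, we get
$$|\xi_{2,j}|\asymp(j+j_0)^{-3/(q-4)},\qquad\lambda_j\asymp(j+j_0)^{-(q-1)/(q-4)},\tag{3.7}$$
with constants independent of $j_0$. Fix $j_0$ so large that $\varsigma_j\le\epsilon_0$ and $\sum_j\lambda_j^2\le\epsilon_0^2/4$. Since $\lambda_j$ decreases, we also have $j\lambda_j^2\le1$.

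If $\zeta=0$, then $M_j=\iota_j=0$ and $\xi_3=0$ throughout. The lemma applies indefinitely. Now (3.7) and the monotonicity of $E_k$ give (i).

For (ii), define $\zeta$ by
$$\zeta^{q-1}=c_*N^{-(5q-8)/(2q-8)},$$
where $c_*>0$ is small. For large $N$ and $j\le N$, (3.7) gives $N\iota_j^2\le Cc_*^2$. As long as the lemma applies,
$$\lambda_{j+1}M_{j+1}\le(1+C\lambda_j^2)\lambda_jM_j+C\lambda_j\iota_j .$$
The numbers $\lambda_j\iota_j$ increase with $j$, so $M_j\le Cj\iota_j$ and $\varrho_j\le C\iota_j$. Consequently
$$\lambda_jM_j\le Cc_*,\qquad\iota_j(1+M_j)\le Cc_*,\qquad|(B_{33})_j-1|\le Cc_*^2 .$$
For small $c_*$, induction shows that the lemma applies $N$ times.

During these steps $\xi_3$ changes by at most $CN^2\zeta^{q-1}$. This is $o(\zeta)$, because
$$\frac{5q-8}{2q-8}\cdot\frac{q-2}{q-1}>\frac52\cdot\frac45=2 .$$
Hence all iterates have $\zeta/2\le\xi_3\le2\zeta$, and we have a run for the polynomial (3.1) itself. It satisfies $E_N\ge(\zeta/2)^q/q\ge cN^{-\nu}$. ∎

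The starting points in (ii) lie in one level set, and $B_0$ is fixed. The constant in Theorem 2.1 is uniform over all these runs, so the upper and lower bounds agree up to the logarithmic factor. Since $\nu\to5/2$ as $q\to\infty$, no larger worst-case exponent holds for all coercive convex polynomials. Table 3 summarizes the comparison.

**Table 3** Worst-case error on coercive convex polynomials of degree $q$, for $\delta\le0.4$ and $\sigma\ge0.6$

| Method | $q=4$ | $q=6$ | $q=8$ | even $q\ge6$ |
|---|---|---|---|---|
| XY, WLQ, ZDC | $O(e^{-cN})$ | $N^{-33/5+o(1)}$ | $N^{-32/7+o(1)}$ | $N^{-\nu+o(1)}$ |
| BFGS, XY along $y_k$ | $O(e^{-cN})$ | $O(e^{-cN})$ | $O(e^{-cN})$ | $O(e^{-cN})$ |

The slow runs use a specially chosen $B_0$ and specially chosen WWP steps. We have not determined whether they also occur with exact line searches, with a particular line search routine, or for the remaining values of $\delta$ and $\sigma$.
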